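# A Sharp Sample Threshold for the Basin of Attraction of Alternating Minimization in Overcomplete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study alternating minimization for learning $r$ dictionary atoms in dimension $d$ from $n$ noiseless $s$-sparse samples that are reused in every iteration. Agarwal, Anandkumar, Jain and Netrapalli give a basin of attraction of radius $\Omega(1/s^2)$ using about $r^2$ samples, and their experiments suggest that about $r$ samples suffice. We show that this improvement is impossible for highly overcomplete dictionaries, and we determine how much is possible. For a random dictionary, with coefficients refitted by least squares, the radius of the basin is
$$\min\{1,\sqrt d\,s^{-D}\},\qquad D=\frac{\log r}{\log (ns^2/r)},$$
up to a fixed power of $s(\log r)^D$. If $r=d^K$ and $\log\log r\ll\log s\ll\log r$, this gives a sharp threshold at $n=r\,s^{2K-2+o(1)}$. Above it, the radius is at least $s^{-14}$. Below it, an initial error of $r^{-\Omega(1)}$ can delete an atom permanently, even though the first decoding step finds every support. The first step of the original $\ell_1$ algorithm can be made to delete an atom as well.

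## 1 Introduction

In sparse coding one observes
$$Y=A^*X^*,\qquad A^*\in\mathbb R^{d\times r},\quad X^*\in\mathbb R^{r\times n},$$
where each column of $X^*$ has $s$ non-zero entries, and one wants to recover both factors. Alternating minimization decodes the samples with the current dictionary, refits the dictionary by least squares, and repeats.

Agarwal et al. [1] gave a local convergence theorem for this procedure. It asks only that each initial atom be within $O(1/s^2)$ of the truth, and it allows $r$ to be any power of $d$. It also holds for all such initializations at once, so the initialization may be computed from the same samples. The theorem requires $n\gtrsim r^2\log r$. The experiments in [1], which have $r=O(d)$ and randomly perturbed starting points, succeed with $n=O(r)$.

We ask how far the exponent $2$ can be lowered. The obstruction we find is in the least squares step. With few samples this step remains well conditioned in the spectral norm, yet it can gather tiny errors from many atoms and concentrate them on one.

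### 1.1 Summary of Results

Call two atoms neighbors if some sample uses both. An atom has about $ns^2/r$ neighbors, so neighborhoods keep growing for about $D$ steps. We show that least squares can amplify an error by a factor of about $s$ for each step, while the ambient dimension damps it only once, by $\sqrt d$.

Theorem 3.1 turns this into a failure of the algorithm at distance about $\sqrt d\,s^{-D}$, on an open set of initializations. Theorem 3.3 proves linear convergence from all distances somewhat smaller than this. Both concern the variant in which coefficients are refitted on the selected support. For this variant, $O(r\log r)$ samples give a basin of radius $1/\mathrm{poly}(s)$ when $r=O(d)$, as the experiments in [1] suggest. This is false in general for $r=d^K$, for every fixed $K>1$.

Theorem 3.2 treats the $\ell_1$ algorithm of [1] with its own parameters. It shows that the convergence theorem of [1] cannot hold with $n=r^{1.03}$ samples.

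Our bad initializations depend on the samples. They rule out guarantees that hold on a whole ball, but they do not show that a random perturbation of $A^*$ fails.

### 1.2 Related Work

**Local convergence:** Arora et al. [2] obtain a radius of order $1/\log d$ for gradient-type updates. They assume $r=O(d)$, spectral closeness of the initialization, and fresh samples in each step. Chatterji and Bartlett [5] allow polynomial overcompleteness, also with gradient updates and fresh samples. The closest positive result is by Ruetz and Schnass [16]. For the least squares update of [6], they obtain a radius of order $1/\log r$ under spectral closeness, using fresh batches of roughly $(r/s)^3$ samples. Liang et al. [13] analyze linear sample sizes for orthogonal dictionaries. None of these results determines the basin for an overcomplete dictionary on one batch of near-linear size.

**Negative results:** Pali and Schnass [15] exhibit bad initializations at constant distance for a related algorithm, and observe spurious fixed points experimentally. Minimax bounds such as [10] concern noisy samples. We know of no earlier example in which alternating minimization fails on noiseless data from a vanishing distance of a random overcomplete dictionary.

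**Sparse random matrices:** Guruswami, Manohar and Mosheiff [9] construct near-kernel vectors of sparse matrices on trees, in the spirit of an example of Alon in [8]. Our Lemma 3.3 is a dual form of their construction that tolerates cycles. Interpolation gives $\ell_p$ bounds for flows on graphs in [11]. Lemma 3.5(a) is a weighted Kashin-type representation [14], and Lemma A.3 is a standard covering argument related to [7]. What is new is that dictionary errors can excite this instability strongly enough to delete an atom, and that it determines the size of the basin.

**Notation:** The $j$-th column of $W$ is $W_j$, its pseudo-inverse is $W^+$, and its largest entry in magnitude is $\|W\|_\infty$. An unmarked norm is Euclidean or spectral. We write $\|W\|_{(t)}$ for the $\ell_t$ norm of $(\|W_j\|)_j$. The columns of $A^*,X^*,Y$ are $a_j,x_i,y_i$, and $x_i$ has entries $x_{qi}$ and support $S_i$. The error of a dictionary is
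$$\operatorname{err}(A)=\max_j\min_{z=\pm1}\|zA_j-a_j\|.$$

## 2 Algorithm

The first algorithm is that of [1], where $\eta_0=1/(2592s^2)$.

> **Algorithm 1 ($\ell_1$ decoding).** For $t=0,1,\dots$:
> 1. For each $i$, let $X(t+1)_i$ minimize $\|x\|_1$ subject to $\|y_i-A(t)x\|\le\eta_t$.
> 2. Zero the entries of $X(t+1)$ of magnitude at most $9s\eta_t$.
> 3. Let $A(t+1)$ be $YX(t+1)^+$ with normalized columns.

As [1] notes, other sparse recovery methods can be substituted. The second algorithm covers those that end with a least squares fit.

> **Algorithm 2 (decoding with refitting).** For $t=0,1,\dots$:
> 1. For each $i$, select a set $T$ of at most $s$ atoms. Let $X(t+1)_i$ equal $A(t)_T^+y_i$ on $T$ and zero elsewhere.
> 2. Zero the entries of $X(t+1)$ of magnitude at most $\tau$.
> 3. Let $A(t+1)$ be $YX(t+1)^+$ with normalized columns.

Initial dictionaries have unit columns. Normalization leaves a zero column at zero. As in [1], unused atoms are not re-seeded.

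## 3 Main results and their proofs

### 3.1 Assumptions

Fix $M\ge1$ and a sufficiently large constant $C_0=C_0(M)$. Throughout, $r$ is sufficiently large. The letter $C$ denotes constants that depend on $M$ but not on $C_0$. Put
$$L=\log r,\quad m=\frac{ns}{r},\quad D=\frac{\log r}{\log(ms)},\quad \rho=\sqrt d\,s^{-D},\quad \Lambda=sL^D,\quad \mu=4\sqrt{L/d}.$$

**(C1) Random dictionary:** The atoms are independent and uniform on the unit sphere, and independent of $X^*$.

**(C2) Random coefficients:** The supports are independent uniform $s$-subsets of $[r]$. The non-zero entries are i.i.d. and independent of the supports, with mean $0$, variance $1$ and magnitude in $[1/M,M]$.

**(C3) Dimensions:** $C_0L\le s\le d^{1/15}$, $\ d\le r$, and $C_0rL\le n\le r^2$.

**(C4) Parameters of Algorithm 2:** The selection rule returns $S_i$ for $y_i$ whenever $\operatorname{err}(A(t))\le s^{-2}$, and $s^2/\sqrt d\le\tau\le1/(2M)$.

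The negative results need one more assumption.

**(C5) Few samples:** $d\ge\Lambda^{30}$ and $\rho\le\Lambda^{-15}$.

Here $m$ is the expected number of samples that use a given atom, and $\mu$ bounds the coherence of $A^*$. The quantity $\rho$ is the radius we seek, and $\Lambda$ measures the slack in our bounds. We have not optimized the exponents.

To meet (C4), one may select the $s$ largest correlations, the support of the best $s$-term approximation, or the $s$ largest entries of the $\ell_1$ solution with tolerance $M/s$. Indeed, a dictionary with error $s^{-2}$ has coherence $O(s^{-2})$ and fits each sample to within $M/s$. All three estimates are then entrywise within $O(1/s)$ of the truth; for the last one this is [4, Theorem 1.2]. The lower bound on $\tau$ is used only in the second iteration of Theorem 3.1. The threshold of [1] in that iteration exceeds $86s^2/\sqrt d$.

### 3.2 Limits and Guarantees for Alternating Minimization

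**Theorem 3.1 (A small error deletes an atom).** *Assume (C1)–(C5). With probability at least $1-1/r$, there is a non-empty open set of initial dictionaries with $\operatorname{err}(A(0))<\Lambda^3\rho$ for which Algorithm 2 gives*
$$\max_j|\langle A(1)_1,a_j\rangle|<\mu,\qquad A(t)_1=0\quad\text{for all }t\ge2 .$$

**Theorem 3.2 (Failure of the $\ell_1$ algorithm).** *Assume (C1)–(C3) and (C5), with coefficients $\pm1$, and let $\Lambda^{10}\rho\le\eta_0\le1/(20s)$. With probability at least $1-1/r$, for every $b\in\mathbb R^d$ that is zero or a unit vector, there is an initial dictionary with $\operatorname{err}(A(0))\le\eta_0/s^6$ for which Algorithm 1 gives*
$$\operatorname{sign}X(1)=\operatorname{sign}X^*,\qquad A(1)_1=b.$$

For the converse, define $p$ and $U$ by
$$(ms)^{1/p}=s\sqrt{C_0L},\qquad U=r^{1/p}=(s\sqrt{C_0L})^D .$$
By (C3) we have $p\ge2$. Hence $U\le\sqrt r$. Also $U\le(sL)^D$, so $U/\sqrt d\le L^D/\rho$.

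**Theorem 3.3 (Matching local convergence).** *Assume (C1)–(C4). With probability at least $1-1/r$, for every initial dictionary with*
$$\operatorname{err}(A(0))\le s^{-14}\min\{1,\sqrt d/U\},$$
*Algorithm 2 satisfies $\operatorname{err}(A(t))\le2^{-t}s^{-7}$ for all $t$.*

**Remarks:** Take $s=r^{1/1000}$, $d=s^{31}$, $n=r^{1.03}$ and coefficients $\pm1$. Then $D=31.25$, $\Lambda=s^{1+o(1)}$ and $\rho=s^{-15.75}$. Theorem 3.2 therefore applies with $\eta_0=1/(2592s^2)$. Every hypothesis of [1, Theorem 3.1] holds except the one on sample size, and the first iterate can have error $\sqrt2$.

In the other direction, Theorem 3.3 gives a radius of at least $s^{-14}\sqrt{d/r}$ as soon as $n\ge C_0r\log r$.

### 3.3 The Radius and the Sample Threshold

Let $\mathrm{rad}$ be the supremum of those $\epsilon\le1$ such that, under Algorithm 2, $\operatorname{err}(A(t))\to0$ whenever $\operatorname{err}(A(0))\le\epsilon$.

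**Corollary 3.1 (Radius of the basin).** *Assume (C1)–(C4) and $d\ge\Lambda^{30}$. With probability at least $1-2/r$,*
$$\Lambda^{-14}\min\{1,\rho\}\le\mathrm{rad}\le\Lambda^{15}\min\{1,\rho\}.$$

The left inequality follows from Theorem 3.3. The right one follows from Theorem 3.1 if $\rho\le\Lambda^{-15}$, and is trivial otherwise.

**Corollary 3.2 (Sharp threshold).** *Assume (C1)–(C4). Fix $K\ge1$ and $\alpha\ge0$. Let $r=d^{K+o(1)}$, $\ n=rs^{\alpha+o(1)}$ and $\log\log r\ll\log s\ll\log r$. With probability tending to one,*
$$\mathrm{rad}\ge s^{-14}\quad\text{if }\alpha>2K-2,\qquad\qquad \mathrm{rad}=d^{\frac12-\frac K{\alpha+2}+o(1)}\quad\text{if }\alpha<2K-2 .$$

Indeed, here $L^D=r^{o(1)}$, $\Lambda=r^{o(1)}$ and $\rho=d^{1/2-K/(\alpha+2)+o(1)}$. Apply Theorem 3.3 in the first case and Corollary 3.1 in the second.

### 3.4 Overview of Proof

The lemmas below are proved in the appendix. They hold together outside one event of probability at most $1/r$. Lemmas 3.3–3.5 assume (C5).

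Let $A=A^*+\Delta$ with $\|\Delta\|_{(\infty)}\le s^{-3}$, and run one step of Algorithm 2 from the normalization of $A$. All supports are selected correctly. The least squares coefficients with respect to $A$ are
$$X=X^*-E,\qquad E_i=A_{S_i}^+\Delta x_i\ \text{ on }S_i,\qquad \|E_i\|\le2\|\Delta x_i\|\le 2M/s^2 .$$
In particular, none is thresholded. Rescaling columns of $A$ only rescales rows of $X$ and columns of $YX^+$. So the next iterate is the normalization of
$$B=YX^+=A^*+A^*EX^+. \tag{1}$$
This uses that $X$ has full row rank, which follows from the first lemma.

Call $X$ *admissible* if its support lies in that of $X^*$ and $\|X-X^*\|_\infty\le s^{-3/2}$. Write $G=XX^\top/m$ and $G^*=X^*X^{*\top}/m$. Let $\Pi_i$ be the orthogonal projection onto the span of $A^*_{S_i}$, and set
$$\mathcal TW=\frac1m\sum_i\Pi_iWx_ix_i^\top .$$

**Lemma 3.1 (Interpolation).** *For every matrix $W$ with $r$ columns:*

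*(a) $\|W(G^*-I)\|_{(p)}\le\|W\|_{(p)}/200$.*

*(b) If $W_q\in\mathbb R^d$ is orthogonal to $a_q$ for all $q$, then $\|\mathcal TW\|_{(p)}\le\|W\|_{(p)}/100$.*

*(c) If $X$ is admissible, then $G$ is invertible and $\|WG^{-1}\|_{(p)}\le2\|W\|_{(p)}$. Moreover, $G^{-1}$ has norm at most $2$ on $\ell_p$ and on its dual $\ell_{p'}$, and $\|X^+e_j\|^2\le2/m$ for all $j$.*

Passing from $\ell_p$ to $\ell_\infty$ costs the factor $U$. The next lemma shows that the dictionary recovers a factor $\sqrt d$. For $g\in\mathbb R^n$, put
$$N(g)=\sqrt m\,\|g\|+\|g\|_1/\sqrt d,\qquad Q=\sqrt s+U/\sqrt d .$$

**Lemma 3.2 (Propagation of errors).** *If the support of $Z$ lies in that of $X^*$, then*
$$\|A^*Zg\|\le C\sqrt{sL}\,\|Z\|_{(\infty)}N(g).$$
*For admissible $X,X'$ and every $j$,*
$$N(X^+e_j)\le CQ,\qquad N(X^+e_j-X'^+e_j)\le CsQ\,\|X-X'\|_\infty .$$

We next show that a loss of nearly $U$ does occur. Explore the samples starting from atom $1$. Put $J_0=\{1\}$. Let $I_j$ consist of the samples that meet $J_{j-1}$ and belong to no earlier layer. Let $J_j$ consist of their atoms that belong to no earlier layer. A sample $i\in I_j$ then has $S_i\subseteq J_{j-1}\cup J_j$. Call $q\in S_i$ *private* if it lies in $J_j$ and in no other sample of $I_j$. Let $k$ be the largest integer with $(2ms)^k\le r/s^2$.

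**Lemma 3.3 (Growth along the layers).** *We have $k\ge2$, and every sample in $I_1,\dots,I_k$ has at least $s/2$ private atoms. Every solution of $X^*g=e_1$ satisfies*
$$\|g_{I_k}\|_1\ge2Ms^{D-3}L^{-2D}.$$

Thus the update of atom $1$ puts large total weight on distant samples, and we place the initial error there. For each $i\in I_k$, choose a private atom $q_i$ and an atom $\pi_i\in S_i\cap J_{k-1}$, using only $X^*$. For $c\in\mathbb R^{I_k}$, let $A^c$ be $A^*$ with the replacements
$$a_{q_i}\ \longmapsto\ a_{q_i}+c_ia_{\pi_i}\qquad(i\in I_k).$$
Each atom serves as $\pi_i$ at most $2m$ times, so $\|A^c-A^*\|\le\sqrt{2m}\,\|c\|_\infty\|A^*\|$. In the setting of Corollary 3.2, our examples are therefore spectrally close to $A^*$ as well.

Let $B(c)$ be the matrix (1) for $A=A^c$. Write $g^j=X^{*+}e_j$, and define
$$\Phi_jc=\sum_{i\in I_k}c_i\,x_{q_ii}\,g^j_i\,a_{\pi_i},\qquad \gamma=\frac1{2\sqrt d}\sum_{i\in I_k}|x_{q_ii}\,g^1_i| .$$
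Lemma 3.3 and (C5) give
$$\gamma\ge\frac{L^D}{\Lambda^3\rho}\ge L^D\Lambda^{12},\qquad Q\le2\Lambda^3\gamma,\qquad\mu\le\Lambda^{-14}. \tag{2}$$
All Lipschitz constants in $c$ refer to the norm $\|c\|_\infty$.

**Lemma 3.4 (The response is nearly linear).** *Let $\epsilon\le\Lambda^{-7}$. On the cube $\|c\|_\infty\le\epsilon$, for every $j$,*
$$B(c)_j=a_j+\Phi_jc+R_j(c),\qquad R_j(0)=0,$$
*where $\Phi_j$ is $C\Lambda^4\gamma$-Lipschitz and $R_j$ is $\Lambda^6(\mu+\epsilon)\gamma$-Lipschitz.*

**Lemma 3.5 (Range of the linear part).**

*(a) The image of the unit cube under $\Phi_1$ contains the centered Euclidean ball of radius $\gamma$.*

*(b) There are $c^0$ with $\|c^0\|_\infty\le1/\gamma$ and $v\in\mathbb R^r$ with $v_1=1$ such that $\|\Phi_jc^0+v_ja_1\|\le\Lambda^{-6}$ for all $j$.*

Part (a) lets us move the first atom anywhere. Part (b) confines the damage to the other atoms to nearly one direction, which lets us analyze the second iteration.

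Finally, the column-wise error can grow in one step, so the convergence proof tracks three quantities. Write $q\sim j$ if some sample uses both atoms, and put
$$\epsilon=\|\Delta\|_{(\infty)},\qquad P=\|\Delta\|_{(p)},\qquad \nu=\max_j\Big(\sum_{q\sim j}|\langle a_j,\Delta_q\rangle|^p\Big)^{1/p}. \tag{3}$$

**Lemma 3.6 (One step).** *Suppose that $\Delta_q\perp a_q$ for all $q$ and $\epsilon\le s^{-7}$. Let $W=B-A^*$ and $\beta=\mu+\epsilon$. Then*
$$\begin{aligned}
\|W\|_{(p)}&\le P/20,\\
\max_j\|W^\top a_j\|_p&\le\nu/50+Cs^3\beta\epsilon+Cs^2\mu P,\\
\|W\|_{(\infty)}&\le Cs^2\nu+Cs^3\beta\epsilon+Cs^2\mu P .
\end{aligned}$$

### 3.5 Detailed Proof of Theorem 3.1

Apply Lemma 3.4 with $\epsilon=2/\gamma$. By (2), $\mu+\epsilon\le\Lambda^{-12}$, so each $R_j$ is $\Lambda^{-6}\gamma$-Lipschitz. Lemmas 3.5(a) and A.3 now give a covering property. Whenever $\|c\|_\infty+\delta\le2/\gamma$,
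$$\{B(c')_1:\|c'-c\|_\infty\le\delta\}\ \supseteq\ \{b:\|b-B(c)_1\|\le\gamma\delta/2\}. \tag{4}$$

*Cancelling the first atom.* By Lemma 3.5(b), $\|B(c^0)_j-a_j+v_ja_1\|\le2\Lambda^{-6}$ for all $j$. In particular, $\|B(c^0)_1\|\le2\Lambda^{-6}$. By (4), there is $c^1$ within $4\Lambda^{-6}/\gamma$ of $c^0$ with $B(c^1)_1=0$. Passing from $c^0$ to $c^1$ moves each column by at most $C\Lambda^{-2}$, so
$$\|B(c^1)_j-a_j+v_ja_1\|\le1/s\qquad\text{for all }j.$$

Let $\Pi$ be the projection onto $a_1^\perp$. For $j\ne1$ we get $\|\Pi B(c^1)_j-a_j\|\le2/s$. Hence, for each non-empty $T\not\ni1$ with $|T|\le s$,
$$\sigma_{\min}(B(c^1)_T)\ge\sigma_{\min}(\Pi B(c^1)_T)\ge\sqrt{1-s\mu}-2/\sqrt s>1/2 .$$

*Replacing it by an uncorrelated direction.* Choose a unit vector $u\perp a_1$ such that $|\langle u,a_j\rangle|<\mu$ and $|\langle u,B(c^1)_j\rangle|<2\mu$ for all $j$. Such a vector exists, since a uniform unit vector of $a_1^\perp$ violates each condition with probability at most $2e^{-(d-1)\mu^2/2}\le2r^{-4}$.

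For small $\delta>0$, (4) gives $c^2$ within $\delta$ of $c^1$ with $B(c^2)_1=\gamma\delta u/2$. If $\delta$ is small enough, the matrix $B=B(c^2)$ has $B_1\ne0$, and with $u=B_1/\|B_1\|$ it satisfies
$$\max_j|\langle u,a_j\rangle|<\mu,\qquad\max_{j\ne1}|\langle u,B_j\rangle|<2\mu,\qquad\min_{T\not\ni1,\ 1\le|T|\le s}\sigma_{\min}(B_T)>\tfrac12 . \tag{5}$$
These conditions are open, and $B$ is continuous in $A$. So they hold on an open set of matrices $A$ with $\|A-A^*\|_{(\infty)}<2/\gamma$. Normalizing gives an open set of initial dictionaries with error less than $4/\gamma<\Lambda^3\rho$. For each of them $A(1)_1=u$, which proves the first claim.

*The second iteration.* Suppose the selection rule picks $T\cup\{1\}$ for $y_i$, where $1\notin T$. Let $u'$ be the projection of $u$ onto the span of $B_T$. By (5), $\|u'\|\le2\|B_T^\top u\|\le4\sqrt s\,\mu$. Also $|\langle u,y_i\rangle|\le Ms\mu$ and $\|y_i\|\le2M\sqrt s$. The least squares coefficient of $u$ therefore has magnitude
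$$\frac{|\langle u-u',y_i\rangle|}{\|u-u'\|^2}\le18Ms\mu<\frac{s^2}{\sqrt d}\le\tau .$$
Thus the first row of $X(2)$ is zero, and so is the first column of $YX(2)^+$. A zero atom receives a zero coefficient from the pseudo-inverse. By induction, $A(t)_1=0$ for all $t\ge2$. ∎

### 3.6 Detailed Proof of Theorem 3.2

Write $\eta=\eta_0$ and $\epsilon=\eta\Lambda^{-7}$. By (2), $\gamma\epsilon\ge4$. For $\|c\|_\infty\le\epsilon$, start from $\bar A=A^c\Theta^{-1}$, where $\Theta$ is the diagonal matrix of column norms. Then $\operatorname{err}(\bar A)\le2\epsilon\le\eta/s^6$ and $\|\Theta-I\|\le C\epsilon(\mu+\epsilon)$.

*The $\ell_1$ solution.* Fix $i$. Write $S=S_i$, let $x\in\{\pm1\}^S$ be the restriction of $x_i$, and put $H=\bar A_S^\top\bar A_S$. A perturbed atom $q_{i'}$ occurs together with $\pi_{i'}$ only in sample $i'$. Therefore
$$\|H-I\|\le Cs(\mu+\epsilon^2)+C\epsilon\,\mathbf 1\{i\in I_k\}.$$
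The least squares residual $f=y_i-\bar A_S\bar A_S^+y_i$ has norm at most $s\epsilon$. Define $\hat x$, supported on $S$, by
$$\hat x=\bar A_S^+y_i-\lambda H^{-1}x,\qquad \lambda=\Big(\frac{\eta^2-\|f\|^2}{x^\top H^{-1}x}\Big)^{1/2}.$$
Note that $\lambda=\frac\eta{\sqrt s}\big(1+O(\|H-I\|+s^2\epsilon^2/\eta^2)\big)$. The entries of $\hat x$ have the signs of $x$, and magnitude at least $1/2>9s\eta$.

The residual of $\hat x$ is $w=f+\lambda\bar A_SH^{-1}x$. It satisfies $\|w\|=\eta$ and $\bar A_S^\top w=\lambda x$. For $j\notin S$,
$$|\langle\bar A_j,w\rangle|\le s\epsilon+C\lambda s(\mu+\epsilon)<\lambda .$$
These strict optimality conditions, with the injectivity of $\bar A_S$, make $\hat x$ the unique minimizer of $\frac12\|y_i-\bar Az\|^2+\lambda\|z\|_1$. Since $\|w\|=\eta$, it is also the unique solution in step 1 of Algorithm 1. Step 2 leaves it unchanged.

*Comparison with least squares.* Put $\kappa=1-\eta/\sqrt s$. Let $E=E^{(1)}+E^{(2)}$ be the least squares error for $A^c$, decomposed as in (6) and (7) in the appendix. The formulas above give $\Theta^{-1}X(1)=\kappa X^*-E-Z$, where
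$$\|Z_i\|\le C\eta\big(s\mu+s^2\epsilon^2/\eta^2+\epsilon\mathbf 1\{i\in I_k\}\big).$$
Substituting $\eta=\epsilon\Lambda^7$ and using (2) and (7), we can write
$$\Theta^{-1}X(1)=\kappa(X^*-\hat E),\qquad\hat E=E^{(1)}+Z',\qquad\|Z'_i\|\le C\epsilon\big(\Lambda^{-5}+\eta\mathbf 1\{i\in I_k\}\big).$$
The matrix $X^*-\hat E$ is admissible. Let $\hat g=(X^*-\hat E)^+e_1$. The first column of $YX(1)^+$ is a positive multiple of $a_1+F(c)$, where $F(c)=A^*\hat E\hat g$ is continuous in $c$. Moreover,
$$F(c)-\Phi_1c=A^*\hat E(\hat g-g^1)+A^*Z'g^1 .$$

We apply Lemma 3.2 to both terms, splitting $g^1$ in the second into its parts on and off $I_k$. Since the coefficients are $\pm1$, we have $N(g^1_{I_k})\le\sqrt2+2\gamma$. Hence
$$\|F(c)-\Phi_1c\|\le C\big(s^2\Lambda^3\epsilon+s\Lambda^{-2}+\sqrt{sL}\,\eta\big)\gamma\epsilon\le\gamma\epsilon/2 .$$
The last inequality uses $\sqrt{sL}\,\eta\le C_0^{-1/2}$. By Lemmas 3.5(a) and A.3, $F$ attains every vector of norm at most $\gamma\epsilon/2$, and $\gamma\epsilon/2\ge2$. Choose $c$ with $F(c)=b-a_1$. ∎

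### 3.7 Detailed Proof of Theorem 3.3

Rescale the columns of the current iterate, changing signs if needed, so that it equals $A^*+\Delta$ with $\Delta_q\perp a_q$. Its error before rescaling is at most $\epsilon$. With the notation (3), put
$$V=\epsilon+s^3\nu+s^6\mu P .$$

Initially $\epsilon\le2\operatorname{err}(A(0))$ and $P\le U\epsilon$. Each atom has at most $2ms$ neighbors, so $\nu\le(2ms)^{1/p}\epsilon\le2s^{3/2}\epsilon$. It follows that
$$V\le s^7\max\{1,U/\sqrt d\}\operatorname{err}(A(0))\le s^{-7}.$$

Now suppose that $V\le s^{-7}$ at some step. By (C3), $\mu\le s^{-7}$, so $\beta\le2s^{-7}$. Lemma 3.6 gives $\|W\|_{(\infty)}\le CV/s\le1/2$. The next rescaled error is
$$\Delta'_q=\frac{W_q-\langle a_q,W_q\rangle a_q}{1+\langle a_q,W_q\rangle}.$$
Thus $\|\Delta'_q\|\le2\|W_q\|$ and $|\langle a_j,\Delta'_q\rangle|\le2|\langle a_j,W_q\rangle|+2\mu\|W_q\|$. Using Lemma 3.6 again,
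$$\epsilon'\le CV/s,\qquad\nu'\le\nu/25+Cs^3\beta\epsilon+Cs^2\mu P,\qquad P'\le P/10 .$$
Adding these bounds with their weights gives $V'\le(1/10+C/s)V\le V/2$. The theorem follows by induction. ∎

## 4 Conclusions

The size of the basin and the number of samples cannot be improved independently. On a reused batch, the radius is governed by $\sqrt d\,s^{-D}$. Near-linear sample sizes give a wide basin when $r=O(d)$, but each further power of $d$ in the number of atoms costs a factor $s^2$ in samples per atom.

We leave open the exact power of $s$ in the radius, and whether the factor $(\log r)^D$ can be removed. It would also be useful to know how much is gained by re-seeding unused atoms, or by computing the initialization from separate samples.

## Appendix A: Proofs of the lemmas

### A.1 Proofs of main lemmas

We use Lemmas A.1 and A.2 throughout. Fewer than ten bad events are excluded in total, each of probability at most $r^{-2}$. Put
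$$\Gamma=\frac1m\sum_i\mathbf 1_{S_i}\mathbf 1_{S_i}^\top .$$
This matrix is symmetric and non-negative, with row sums at most $2s$. Its norm on every $\ell_t$ is therefore at most $2s$.

**Proof of Lemma 3.1.** We use the matrix Bernstein inequality [17]. If $Z_i$ are independent centered symmetric matrices of order $n_0$, with $\|Z_i\|\le b$ and $\|\sum_i\mathbb EZ_i^2\|\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2n_0\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

Condition on $A^*$. As an operator on $\mathbb R^{rd}$, $\mathcal T$ is the sum of the independent positive semidefinite matrices $x_ix_i^\top\otimes\Pi_i/m$. Each has norm at most $M^2s/m$. Since the coefficients are centered,
$$((\mathbb E\mathcal T)W)_q=\mathbb E[\Pi_1\mid q\in S_1]\,W_q .$$
In particular $\mathbb E\mathcal T\preceq I$, so we may take $b=\sigma^2=M^2s/m$. As $sL/m\le1$, the operator $\mathcal T-\mathbb E\mathcal T$ has norm at most $C\sqrt{sL/m}$ with respect to $\|\cdot\|_{(2)}$. With respect to $\|\cdot\|_{(\infty)}$, its norm is at most $2M^2s+1$, by the row sums of $\Gamma$.

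The Riesz–Thorin theorem for mixed norms [3] bounds its norm with respect to $\|\cdot\|_{(p)}$ by
$$C\big(\sqrt{sL/m}\big)^{2/p}s^{1-2/p}=Cs\Big(\frac L{ms}\Big)^{1/p}\le\frac C{\sqrt{C_0}}\le\frac1{200}.$$
The same argument applied to $G^*-I$ proves (a), on an event that depends only on $X^*$.

For $w\perp a_q$,
$$\|\mathbb E[\Pi_1\mid q\in S_1]w\|^2\le2\,\mathbb E\big[\|A_{S_1}^{*\top}w\|^2\mid q\in S_1\big]\le\frac{2s}r\|A^*\|^2\|w\|^2\le\frac{Cs}d\|w\|^2 .$$
Together with the bound on $\mathcal T-\mathbb E\mathcal T$, this proves (b).

For admissible $X$, we have $|G-G^*|\le Cs^{-3/2}\Gamma$ entrywise. So right multiplication by $G-I$ has norm at most $1/200+Cs^{-1/2}\le1/2$. The Neumann series gives the first bound of (c). Symmetry and duality give the bounds on $\ell_p$ and $\ell_{p'}$. Finally, $\|X^+e_j\|^2=(G^{-1})_{jj}/m\le2/m$. ∎

**Proof of Lemma 3.2.** The matrix $Z$ has at most $2m$ non-zero entries per row and $s$ per column. By Cauchy–Schwarz,
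$$\|Zg\|\le\sqrt{2m}\,\|Z\|_{(\infty)}\|g\|,\qquad\|Zg\|_1\le\sqrt s\,\|Z\|_{(\infty)}\|g\|_1 .$$
Lemma A.1(c) gives the first claim.

Similarly, $\|Z^\top h\|\le\sqrt{2ms}\,\|Z\|_\infty\|h\|$ and $\|Z^\top h\|_1\le2m\|Z\|_\infty\|h\|_1$. Since $\|h\|\le\|h\|_{p'}$ and $\|h\|_1\le U\|h\|_{p'}$, we obtain
$$N(Z^\top h/m)\le2Q\,\|Z\|_\infty\|h\|_{p'}.$$
Now $X^+e_j=X^\top h/m$ with $h=G^{-1}e_j$ and $\|h\|_{p'}\le2$. This proves the second claim.

Define $G'$ and $h'$ in the same way from $X'$. Then $h-h'=G^{-1}(G'-G)h'$, and $|G'-G|\le C\|X-X'\|_\infty\Gamma$ entrywise. So $\|h-h'\|_{p'}\le Cs\|X-X'\|_\infty$. The third claim follows from $X^\top h-X'^\top h'=(X-X')^\top h+X'^\top(h-h')$. ∎

**Proof of Lemma 3.3.** Clearly $k\le D$. Since $ms\ge s^2$, the maximality of $k$ gives
$$k\ge\frac{\log r}{\log(2ms)}-2=D-2-\frac{D\log2}{\log(2ms)},\qquad\text{so}\qquad s^k\ge s^{D-2}2^{-D/2}.$$
By (C5), $s^D=\sqrt d/\rho\ge s^{30}$. Hence $D\ge30$ and $k\ge2$.

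For each $i$, let $\mathcal B_i$ be the set of atoms reachable from atom $1$ in at most $k$ steps without using sample $i$. This set is independent of $S_i$. On the event of Lemma A.2, its size is at most $2(2ms)^k\le2r/s^2$. A uniform $s$-subset meets a fixed set of that size in at least $t$ points with probability at most $\binom st(2/s^2)^t\le(2/s)^t$. Taking $t=\lceil L\rceil$ and a union bound, we get $|S_i\cap\mathcal B_i|\le L$ for all $i$.

Let $i\in I_j$ with $j\le k$. A non-private atom of $i$ lies in $J_{j-1}$ or in another sample of $I_j$. In both cases it lies in $\mathcal B_i$. So $i$ has at most $L\le s/2$ non-private atoms.

Now let $X^*g=e_1$. The first equation gives $\|g_{I_1}\|_1\ge1/M$. Let $q$ be a private atom of $i\in I_j$, with $j<k$. All other samples that contain $q$ lie in $I_{j+1}$, so the $q$-th equation gives
$$|g_i|\le M^2\sum_{i'\in I_{j+1}:\ q\in S_{i'}}|g_{i'}| .$$
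Sum over all such pairs $(i,q)$. Each $i$ occurs at least $s/2$ times. Each $i'$ occurs at most $L$ times, because it has at most $L$ atoms in $J_j$. Thus $\|g_{I_{j+1}}\|_1\ge\frac s{2M^2L}\|g_{I_j}\|_1$, and
$$\|g_{I_k}\|_1\ge\frac1M\Big(\frac s{2M^2L}\Big)^{k-1}\ge2Ms^{D-3}(2\sqrt2M^2L)^{-D}\ge2Ms^{D-3}L^{-2D}.$$
∎

**Proof of Lemma 3.4.** Put $\Delta=A^c-A^*$. Only samples in $I_k\cup I_{k+1}$ use perturbed atoms. Write $E=E^{(1)}+E^{(2)}$, where the two terms hold the columns in $I_k$ and in $I_{k+1}$ respectively.

A sample $i\in I_k$ contains exactly one perturbed atom, and $\Delta x_i=c_ix_{q_ii}a_{\pi_i}$. Since $a_{\pi_i}$ is a column of $A^c_{S_i}$,
$$E^{(1)}_i=c_i\,x_{q_ii}\,e_{\pi_i}. \tag{6}$$
In particular, $\Phi_jc=A^*E^{(1)}g^j$.

For $i\in I_{k+1}$ and $S=S_i$, we have
$$E^{(2)}_i=(A_S^{c\top}A^c_S)^{-1}\big(A_S^{*\top}\Delta_S+\Delta_S^\top\Delta_S\big)(x_i)_S .$$
The columns of $\Delta_S$ are multiples of atoms in $J_{k-1}$, and $J_{k-1}$ is disjoint from $S$. So the middle factor is $Cs(\mu+\epsilon)$-Lipschitz, and it vanishes at $c=0$. The first factor has norm at most $2$ and is $C\sqrt s$-Lipschitz. Therefore
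$$E^{(2)}_i\text{ is }\zeta\text{-Lipschitz and }\|E^{(2)}_i\|\le\zeta\epsilon,\qquad\text{where }\zeta=Cs^{3/2}(\mu+\epsilon)\le1. \tag{7}$$

It follows that $X=X^*-E$ is admissible and entrywise $C$-Lipschitz in $c$. By (1),
$$R_j(c)=A^*E^{(1)}(X^+e_j-g^j)+A^*E^{(2)}X^+e_j .$$
By Lemma 3.2, $\Phi_j$ is $CsQ$-Lipschitz. By the same lemma and the product rule, $R_j$ is $CsQ(s\epsilon+\zeta)$-Lipschitz. The claims follow from $Q\le2\Lambda^3\gamma$ and $Cs^{5/2}\le\Lambda^3$. ∎

**Proof of Lemma 3.5.** Condition on $X^*$. Let $\varsigma_i$ be the sign of $x_{q_ii}g^1_i$. For $\pi\in J_{k-1}$, put
$$\omega^j_\pi=\sum_{i\in I_k:\ \pi_i=\pi}\varsigma_i\,x_{q_ii}\,g^j_i .$$
Then $\omega^1\ge0$ and $\|\omega^1\|_1=2\gamma\sqrt d$. Each sum has at most $2m$ terms, so $\|\omega^j\|\le M\sqrt{2m}\,\|g^j\|\le2M$. For a unit vector $w$, let $\sigma_d=\mathbb E|\langle a_\pi,w\rangle|$. The second moment of $\langle a_\pi,w\rangle$ is $1/d$ and the fourth is at most $3/d^2$. Hölder's inequality gives $\sigma_d\ge1/\sqrt{3d}$.

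(a) The image of the unit cube is convex, with support function $f(w)=\sum_\pi\omega^1_\pi|\langle a_\pi,w\rangle|$. Let $\varepsilon_\pi$ be independent random signs. Symmetrization and the contraction principle [12, Theorem 4.12] give
$$\mathbb E\sup_{\|w\|=1}\big|f(w)-\sigma_d\|\omega^1\|_1\big|\le4\,\mathbb E\Big\|\sum_\pi\varepsilon_\pi\omega^1_\pi a_\pi\Big\|\le8M .$$
Changing $a_\pi$ changes the supremum by at most $\omega^1_\pi$. By the bounded differences inequality, the supremum is at most $C\sqrt L$ with probability at least $1-r^{-2}$. Then (2) gives $f(w)\ge2\gamma/\sqrt3-C\sqrt L\ge\gamma$ for all unit $w$, which proves (a).

(b) Condition also on $a_1$. Since $k\ge2$, we have $1\notin J_{k-1}$. The vectors $\xi_\pi=\operatorname{sign}\langle a_\pi,a_1\rangle\,a_\pi$ are therefore independent unit vectors with mean $\sigma_da_1$. Set
$$c^0_i=-\frac{\varsigma_i\operatorname{sign}\langle a_{\pi_i},a_1\rangle}{\sigma_d\|\omega^1\|_1},\qquad v_j=\frac{\sum_\pi\omega^j_\pi}{\|\omega^1\|_1}.$$
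Then $\|c^0\|_\infty\le1/\gamma$, $\ v_1=1$, and
$$\|\Phi_jc^0+v_ja_1\|\le\frac1\gamma\Big\|\sum_\pi\omega^j_\pi(\xi_\pi-\sigma_da_1)\Big\| .$$
The norm on the right has expectation at most $\|\omega^j\|\le2M$. By bounded differences, it is at most $C\sqrt L$ for all $j$ with probability at least $1-r^{-2}$. Finally, $C\sqrt L/\gamma\le\Lambda^{-6}$ by (2). ∎

**Proof of Lemma 3.6.** Put $u_i=\Delta x_i$ and $\theta=(\|\Delta_q\|)_q$. Then $\|u_i\|\le M\sum_{q\in S_i}\theta_q\le Ms\epsilon$. Both $A_{S_i}^+$ and $A_{S_i}^{*+}$ are within $Cs\beta$ of $A_{S_i}^{*\top}$. Hence
$$E_i=A_{S_i}^{*\top}u_i+F_i,\qquad\|F_i\|+\|A^*E_i-\Pi_iu_i\|\le Cs\beta\|u_i\| . \tag{8}$$

*First bound.* We have $W=(A^*EX^\top/m)G^{-1}$. By (8) and $\|E\|_\infty\le Cs\epsilon$, column $q$ of $A^*EX^\top/m-\mathcal T\Delta$ has norm at most $Cs\beta(\Gamma\theta)_q$. Lemma 3.1 gives
$$\|W\|_{(p)}\le2\,(1/100+Cs^2\beta)P\le P/20 .$$

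*Second bound.* We have $W^\top a_j=G^{-1}Xw/m$, where $w_i=\langle a_j,A^*E_i\rangle$. Let $z_q=\langle a_j,\Delta_q\rangle\mathbf 1\{q\sim j\}$, so that $z_j=0$ and $\|z\|_p\le\nu$. By (8), $w=w'+w''+w'''$, where
$$w'_i=\mathbf 1\{j\in S_i\}\langle z,x_i\rangle,\qquad w''_i=\mathbf 1\{j\in S_i\}F_{ji},\qquad w'''_i=\sum_{q\ne j}\langle a_j,a_q\rangle E_{qi}.$$

Since $|w'''_i|\le2\sqrt s\,\mu\|u_i\|$, we get $\|Xw'''/m\|_p\le C\sqrt s\,\mu\|\Gamma\theta\|_p\le Cs^2\mu P$. The vectors $w'$ and $w''$ have at most $2m$ non-zero entries, of size at most $Ms\epsilon$ and $Cs^2\beta\epsilon$ respectively. Therefore
$$\|Xw''/m\|_1+\|Ew'/m\|_1\le Cs^3\beta\epsilon .$$

The remaining term is $X^*w'/m=G^{(j)}z$, where $G^{(j)}=\frac1m\sum_{i:\,j\in S_i}x_ix_i^\top$. Its $j$-th coordinate equals $((G^*-I)z)_j$, which has magnitude at most $\nu/200$. After deleting row and column $j$, the matrix $G^{(j)}$ is symmetric. By Lemma A.2 its absolute row sums are at most $C(sL/m+s^2/r)\le1/200$. Hence $\|G^{(j)}z\|_p\le\nu/100$. Applying $G^{-1}$ costs a factor of at most $2$, and the bound follows.

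*Third bound.* For $j,q\in S_i$ we have $|\langle a_j,\Delta_q\rangle|\le\nu$. So (8) gives
$$\|E\|_{(\infty)}\le Cs^{3/2}\nu+Cs^2\beta\epsilon .$$
Write $W_j=A^*Eg$, where $g=X^\top h/m$ and $h=G^{-1}e_j$. Then $\|Eg\|\le\sqrt{2m}\,\|E\|_{(\infty)}\|g\|\le2\|E\|_{(\infty)}$. By Hölder's inequality,
$$\|Eg\|_1\le2\sqrt s\sum_i|g_i|\,\|u_i\|\le C\sqrt s\,|h|^\top\Gamma\theta\le Cs^{3/2}\|h\|_{p'}P\le Cs^{3/2}P .$$
Lemma A.1(c) and $L\le s$ complete the proof. ∎

### A.2 Technical Lemmas

**Lemma A.1.** *With probability at least $1-r^{-2}$:*

*(a) $|\langle a_j,a_q\rangle|\le\mu$ for all $j\ne q$.*

*(b) $\|A^*\|^2\le Cr/d$.*

*(c) $\|A^*v\|\le C\sqrt L\,(\|v\|+\|v\|_1/\sqrt d)$ for all $v\in\mathbb R^r$.*

**Proof.** Part (a) follows from the spherical cap bound $\mathbb P(|\langle a_j,w\rangle|\ge t)\le2e^{-dt^2/2}$ for unit $w$.

By [18, Theorem 5.39], for each fixed $T$,
$$\mathbb P\big(\sqrt d\,\|A^*_T\|>\sqrt{|T|}+C\sqrt d+t\big)\le2e^{-t^2/C}.$$
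Taking $T=[r]$ and $t=\sqrt r$ gives (b). Taking $t=C\sqrt{dL}$ and a union bound gives $\|A^*_T\|\le C\sqrt L$ for all $|T|\le d$.

For (c), sort the entries of $v$ by decreasing magnitude and split them into blocks of size $d$. The Euclidean norm of each block after the first is at most $d^{-1/2}$ times the $\ell_1$ norm of the preceding block. Summing over the blocks proves the claim. ∎

**Lemma A.2.** *With probability at least $1-r^{-2}$, every atom occurs in at most $2m$ samples, and every pair of distinct atoms occurs in at most $C(L+ms/r)$ samples.*

**Proof.** These counts are binomial, with means $m\ge C_0sL$ and at most $ms/r$ respectively. Apply Chernoff's inequality and a union bound. ∎

**Lemma A.3.** *Let $\Phi$ be a linear map whose image of the unit cube contains the centered Euclidean ball of radius $\gamma$. Let $F$ be continuous on the cube $\|c\|_\infty\le\delta$, with $\|F(c)-\Phi c\|\le\gamma\delta/2$ there. Then $F$ attains every $b$ with $\|b\|\le\gamma\delta/2$.*

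**Proof.** To each $c$ in the cube, assign the set
$$\{c':\ \|c'\|_\infty\le\delta,\ \ \Phi c'=b-F(c)+\Phi c\}.$$
The vector $b-F(c)+\Phi c$ has norm at most $\gamma\delta$, so this set is non-empty. It is also convex, and the assignment has a closed graph. Kakutani's theorem gives a fixed point $c$, and at that point $F(c)=b$. ∎
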